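\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thm-restate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Sub}{\mathsf{Sub}}
\allowdisplaybreaks

\title{A Minimax Analysis of OOD Generalization in Meta-Reinforcement Learning under Component-Wise Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
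We study how much return a meta-reinforcement learner must lose when the initial distribution, transitions and rewards of each task move by $\delta$ per episode in KL divergence. For tabular MDPs with $S$ states, $A$ actions and horizon $H$, we prove upper and lower bounds for every adaptation budget that match up to logarithms and a factor $H^{3/4}$. At the worst budget, the loss of the best learner is of order $\min\{1,(SA\delta)^{1/3},S^{3/4}A^{5/8}\sqrt\delta\}$. For bandits with unrestricted reward distributions, it is $\min\{1,(A\delta)^{1/3}\}$ up to absolute constants. Meta-supervised learning, by contrast, obeys a square-root law. The lower bounds use secret sharing to make one misleading observation waste the exploration budget. The upper bound uses simulated episodes to pay for checking the adapted policy.
\end{abstract}

\section{Introduction}

In meta-reinforcement learning (meta-RL), an agent uses training tasks to learn how to explore a new task and which policy to adopt afterwards. The tasks met at test time are rarely exact copies of those seen in training. A theory of out-of-distribution (OOD) generalization should say how much a small change in each task can cost.

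\citet{liu2025} proposed to measure this change component by component, through the KL divergences of the initial distributions, the transition kernels and the rewards. Unlike a divergence between task distributions, this measure can be small when no test task occurs in training. If the components add up to $\delta$ per episode, the bound stated there charges $O(\sqrt\delta)$ for the shift, in addition to two mutual information terms. An agent that adapts for $T$ episodes, however, meets the shift $T$ times, and the chain rule only gives $O(\sqrt{T\delta})$. The sensitivity bounds of \citet{simchowitz2021}, \citet{rimon2022} and \citet{azizi2023} also grow with the length of adaptation, and the lower bounds in this line of work concern particular algorithms. On the other hand, an agent with a very long budget can ignore its training tasks altogether. This leaves open what the shift costs the \emph{best} learner.

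We answer this question, and find a rate that differs from both $\sqrt\delta$ and $\sqrt{T\delta}$. The reason is specific to exploration. A supervised learner can check its hypothesis on the data that it already has. A meta-RL agent must take episodes away from exploration to do so. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec_ml}, we record a benchmark. In meta-supervised learning with a finite class $\cW$, the shift costs $\widetilde O(\sqrt{\delta\log|\cW|})$ at every sample size.
\item In Sections~\ref{sec_lower} and~\ref{sec_upper}, we show that in tabular meta-RL it costs
\[
\sqrt\delta+\min\bigl\{R,\ \sqrt{T\delta R},\ S^{3/4}A^{5/8}\sqrt\delta\bigr\},\qquad R=\min\{1,\sqrt{SA/T}\},
\]
up to logarithms and a factor $H^{3/4}$. The lower bound holds for any number of training tasks. The upper bound modifies an arbitrary meta-learner, and gives an information-theoretic bound with no task-level term.
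\item In Section~\ref{sec_bandit}, we determine the cost up to absolute constants for bandits with unrestricted reward distributions. Its worst case over $T$ is a cube root of $\delta$.
\item In Section~\ref{sec_sub}, we prove the same worst-case rates for the suboptimality in the test environment.
\end{itemize}

\section{Problem Formulation}

We follow the setting of \citet{liu2025}, with the adaptation budget made explicit.

\subsection{Preliminaries}
We write $D(\cdot\|\cdot)$ for KL divergence and $I(\cdot\,;\cdot)$ for mutual information. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. The notation $O(\cdot)$ and $\Theta(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms. All maps are assumed measurable, and $\delta\in(0,1]$ throughout.

\subsection{Meta-Learning}
A task $\tau$ is a distribution over examples, and an environment is a distribution over tasks. Losses lie in $[0,1]$. A base learner $\theta$ maps $m$ i.i.d.\ examples to a hypothesis in $\cW$. Its expected population risk on a task drawn from $\cT$ is $L_\cT(\theta)$. We call $\cU$ a \emph{$\delta$-shift} of $\cT$ if $\tau\sim\cT$ and $\mu\sim\cU$ can be coupled so that $D(\tau\|\mu)\le\delta$ almost surely.

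\subsection{Meta-Reinforcement Learning}
A task is an MDP $\cM$ with $S$ states, $A$ actions, $H$ steps per episode and discount $\gamma\in[0,1]$. It has an initial distribution $\rho$, a transition kernel $\mathcal P$ and reward distributions $r(s,a)$ on $[0,1]$. The reward and the next state are independent given $(s,a)$. We call $\cM$ \emph{tabular} if each $r(s,a)$ is supported on at most $S$ points. For $S\ge2$ this includes deterministic and Bernoulli rewards. The normalized return and the gap of a Markov policy $\pi$, possibly randomized and time-dependent, are
\[
J(\pi,\cM)=\frac{\E\sum_{h=0}^{H-1}\gamma^hr_h}{\sum_{h=0}^{H-1}\gamma^h}\in[0,1],\qquad
\gap(\pi,\cM)=\max_{\pi'}J(\pi',\cM)-J(\pi,\cM).
\]

An \emph{adaptation rule} $\theta$ interacts with a task for at most $T$ episodes, in any randomized and history-dependent way, and then outputs a policy. Let $J(\theta,\cM)$ be the expected return of that policy. For an environment $\cT$, let $J_\cT(\theta)=\E_{\cM\sim\cT}J(\theta,\cM)$ and $J^*_\cT=\sup_\theta J_\cT(\theta)$. The \emph{regret} $\Reg_\cT(\theta)$ is the expected gap of the output. A meta-learner chooses $\theta$ from i.i.d.\ tasks $\cM_{1:n}$ drawn from $\cT$. Its OOD generalization error in a test environment $\cU$ is
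\[
\mathrm{gen}_{\mathrm{ood}}=\E[J_{\cM_{1:n}}(\theta)-J_\cU(\theta)],\qquad J_{\cM_{1:n}}(\theta)=\frac1n\sum_{i=1}^nJ(\theta,\cM_i).
\]

The component-wise divergence of \citet[Lemma 4]{liu2025}, for episodes of $H$ steps, is
\[
D_{\mathrm c}(\cM\|\cM')=D(\rho\|\rho')+H\max_{s,a}\Bigl(D\bigl(\mathcal P(\cdot|s,a)\|\mathcal P'(\cdot|s,a)\bigr)+D\bigl(r(s,a)\|r'(s,a)\bigr)\Bigr).
\]
We call $\cU$ a \emph{$\delta$-shift} of $\cT$ if $\cM\sim\cT$ and $\cM'\sim\cU$ can be coupled so that $D_{\mathrm c}(\cM\|\cM')\le\delta$ almost surely.

A rule that never adapts generalizes well but may be useless. We therefore add its shortfall $J^*_\cT-J_\cT(\theta)$ in training to its drop $J_\cT(\theta)-J_\cU(\theta)$ under the shift, and define
\begin{equation}\label{eq_gen}
\Gen(T,\delta)=\sup_\cT\ \inf_\theta\ \sup_{\cU}\ \bigl[J^*_\cT-J_\cU(\theta)\bigr],
\end{equation}
where $\cU$ ranges over the $\delta$-shifts of $\cT$. The rule may depend on $\cT$ and $\delta$. Tasks are tabular unless we say otherwise.

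\section{The Cost of Shift in Meta-Learning}
\label{sec_ml}

The supervised case is elementary, and we include it for comparison.

\begin{restatable}{proposition}{propml}
\label{prop_ml}
Let $\cW$ be finite. For every $m$, $\delta$ and base learner $\theta$, there is a base learner $\theta'$ such that, for every $\cT$ and every $\delta$-shift $\cU$ of $\cT$,
\[
L_\cU(\theta')-L_\cT(\theta)\le C\sqrt{\delta\log(2|\cW|/\delta)}.
\]
\end{restatable}

The learner $\theta'$ keeps the output of $\theta$ unless the empirical risk minimizer is clearly better. This caps the excess risk near $\sqrt{\log|\cW|/m}$ without any extra data. The shift moves the law of the sample by $O(\sqrt{m\delta})$, and the two factors of $\sqrt m$ cancel. Since a single MDP is learned at rate about $\sqrt{SA/T}$, one might expect a cost of $\sqrt{SA\delta}$ in meta-RL. The true cost is polynomially larger.

\section{The Cost of Shift in Meta-Reinforcement Learning}
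\label{sec_mrl}

We first give the lower bound and then a rule that attains it. We then turn to unrestricted rewards and to suboptimality. Throughout, $R=\min\{1,\sqrt{SA/T}\}$ and
\begin{align*}
\psi(T,\delta)&=\min\bigl\{R,\ \sqrt{T\delta R},\ S^{3/4}A^{5/8}\sqrt\delta\bigr\},\\
\Psi(\delta)&=\min\bigl\{1,\ (SA\delta)^{1/3},\ S^{3/4}A^{5/8}\sqrt\delta\bigr\}.
\end{align*}
The tabular lower bounds assume that the agent has time to reach every state:
\begin{equation}\label{eq_size}
S\ge16,\qquad A\ge2,\qquad \min\{H,1/(1-\gamma)\}\ge2\log_2S.
\end{equation}

\subsection{A Lower Bound for Every Meta-Learner}
\label{sec_lower}

Lemma 4 of \citet{liu2025} is stated as a bound on the divergence between two task distributions. Its proof bounds the divergence of one trajectory, and the difference matters. Take one-step episodes with $\gamma=0$, two states, and two actions with rewards $1$ and $0$. The only training task starts in the first state. The only test task starts in the second state with probability $1-e^{-\delta}$. Let the rule output the rewarding action unless it has seen the second state. All mutual information terms vanish, so Theorem 3 and Lemma 4 of that paper would give $\mathrm{gen}_{\mathrm{ood}}\le\sqrt{2\delta}$. In fact $\mathrm{gen}_{\mathrm{ood}}=1-e^{-T\delta}$.

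That rule is easy to repair. Our main result shows how much loss remains after every possible repair.

\begin{restatable}{theorem}{thmlower}
\label{thm_lower}
Assume \eqref{eq_size}. For every $T\ge1$ and $\delta$, there are a finitely supported environment $\cT$ and a $\delta$-shift $\cU$ of $\cT$ with
\[
J^*_\cT-J^*_\cU\ \ge\ \frac{c}{\log^2(2T)}\bigl(\sqrt\delta+\psi(T,\delta)\bigr).
\]
All tasks have the same deterministic rewards, and the shift changes only the initial distributions.
\end{restatable}

Suppose that a meta-learner has $\E J_{\cM_{1:n}}(\theta)\ge J^*_\cT-\varepsilon$. Then, for every $n$, its OOD generalization error is at least the bound of the theorem minus $\varepsilon$. Maximizing the empirical objective over all rules gives $\varepsilon=0$.

In the main construction, every policy has the same return in a training task and in its shifted copy, so the whole loss arises during adaptation. The best policy is hidden behind \emph{locks}, each of which reveals a key only after a prescribed number of episodes. The agent must open a first lock and then one of two others, which takes nearly all of its budget. A rare signal says which of the two is right, and the shift makes this signal occasionally false. A misled agent finds out too late to recover, and an agent that holds episodes in reserve cannot open the locks.

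\subsection{A Matching Upper Bound via Simulated Episodes}
\label{sec_upper}

\begin{restatable}{theorem}{thmupper}
\label{thm_upper}
Every rule $\theta$ has a list of at most $T+2$ modifications, each using at most $T$ episodes, with the following property. For every environment $\cT$ of tabular tasks and every $\delta$, some $\theta'$ in the list satisfies
\[
J_\cT(\theta)-J_\cU(\theta')\ \le\ \mathcal E(T,\delta):=3\sqrt\delta+CH^{3/4}\log^4(2SAHT)\,\psi(T,\delta)
\]
for all $\delta$-shifts $\cU$ of $\cT$ simultaneously.
\end{restatable}

The exponents arise as follows, if we ignore $H$ and logarithms. A tabular MDP has about $N=S^2A$ parameters. We show that about $T/\sqrt N$ of the episodes of any rule can be replaced by simulated ones while its regret grows by only a small \emph{factor}. The episodes saved pay for a check that caps the gap at $u=RN^{1/4}$. A gap with mean $R$ and cap $u$ has second moment at most $Ru$. A shift of total divergence $T\delta$ then costs $\sqrt{T\delta Ru}=\sqrt{SA\delta}\,N^{1/8}$. The proof adjusts the cap so that the regret removed by the check offsets the cost of simulation.

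\begin{restatable}{corollary}{corrate}
\label{cor_rate}
Under \eqref{eq_size}, $\Gen(T,\delta)$ lies between the bounds of Theorems~\ref{thm_lower} and~\ref{thm_upper} for all $T$ and $\delta$. Moreover,
\[
\frac{c\,\Psi(\delta)}{\log^2(SA/\delta)}\ \le\ \sup_T\Gen(T,\delta)\ \le\ CH^{3/4}\log^4(SAH/\delta)\,\Psi(\delta).
\]
\end{restatable}

For $H=O(\log S)$, the bounds match up to logarithms in all of $S$, $A$, $T$ and $\delta$. When $\delta$ is small, $\psi$ passes through four regimes as $T$ grows. It rises as $\sqrt{T\delta}$ and then as $(SAT)^{1/4}\sqrt\delta$, levels off at $S^{3/4}A^{5/8}\sqrt\delta$, and finally decays as $\sqrt{SA/T}$. For $S^{-5/2}A^{-7/4}\le\delta\le1/(SA)$, the plateau disappears and the peak is $(SA\delta)^{1/3}$.

The modification can be chosen from the training tasks alone.

\begin{restatable}{corollary}{corinfo}
\label{cor_info}
Let $\theta$ be the output of any meta-learner on tabular tasks $\cM_{1:n}$ drawn i.i.d.\ from $\cT$. Let $\theta'$ be given by Theorem~\ref{thm_upper} for their empirical distribution. For every $\delta$-shift $\cU$ of $\cT$,
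\[
\E[J_{\cM_{1:n}}(\theta)-J_\cU(\theta')]\le\sqrt{\frac{I(\theta;\cM_{1:n})+\log(T+2)}{2n}}+\mathcal E(T,\delta).
\]
\end{restatable}

The bound of \citet{liu2025} also contains the information that each adapted policy carries about its task, a term that does not vanish as $n\to\infty$. No such term is needed here. By Theorem~\ref{thm_lower}, applied with a fixed near-optimal $\theta$, no bound of this form can improve on $\mathcal E$ by more than logarithms and the factor $H^{3/4}$.

\subsection{A Cube-Root Law for Unrestricted Rewards}
\label{sec_bandit}

Simulation is possible because a tabular MDP has finitely many parameters. Without this restriction, the cube root persists as $\delta\to0$, even for a fixed number of actions.

\begin{restatable}{theorem}{thmbandit}
\label{thm_bandit}
For bandits ($S=H=1$) with $A\ge32$ arms and arbitrary reward distributions on $[0,1]$,
\[
\Gen(T,\delta)=\Theta\bigl(\sqrt\delta+\min\{R,\sqrt{T\delta R}\}\bigr),\qquad
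\sup_T\Gen(T,\delta)=\Theta\bigl(\min\{1,(A\delta)^{1/3}\}\bigr).
\]
\end{restatable}

Proposition~\ref{prop_ml} also allows arbitrary data distributions. Choosing among $32$ hypotheses therefore costs $\widetilde O(\delta^{1/2})$, while choosing among $32$ arms costs $\Theta(\delta^{1/3})$.

\subsection{From Generalization to Suboptimality}
\label{sec_sub}

In Theorem~\ref{thm_lower}, the test environment is harder than the training environment. One may instead compare with the best rule for the test environment, and define
\[
\Sub(T,\delta)=\sup_\cT\ \inf_\theta\ \sup_\cU\ \bigl[J^*_\cU-J_\cU(\theta)\bigr].
\]
This measures the cost of not knowing which $\delta$-shift has occurred.

\begin{restatable}{theorem}{thmsub}
\label{thm_sub}
Under \eqref{eq_size},
\[
\frac{c\,\Psi(\delta)}{\sqrt H\log^2(SA/\delta)}\ \le\ \sup_T\Sub(T,\delta)\ \le\ CH^{3/4}\log^4(SAH/\delta)\,\Psi(\delta).
\]
In the setting of Theorem~\ref{thm_bandit}, $\sup_T\Sub(T,\delta)=\Theta(\min\{1,(A\delta)^{1/3}\})$.
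\end{restatable}

\section{Conclusion}

We determined the cost of a component-wise KL shift in meta-RL, up to logarithms and a factor $H^{3/4}$ for tabular MDPs and up to constants for bandits. It exceeds its supervised counterpart because checking a policy competes with exploration for episodes. The results are worst-case statements: the hard environments are artificial and the constants are not optimized. The sharp dependence on $H$ remains open, as does the order of $\Sub(T,\delta)$ at each fixed $T$.

\appendix
\newpage
\tableofcontents

\section{Related Work}

\paragraph{Generalization and Sensitivity in Meta-Reinforcement Learning.}
The closest work is \citet{liu2025}, from which we take the objective and the measure of shift. \citet{tamar2022} and \citet{rimon2022} bound the number of training tasks needed in distribution. The latter also prove a simulation lemma for history-dependent policies, whose error grows with the length of the interaction. For priors at total variation distance $\varepsilon$, \citet{simchowitz2021} show that the cumulative reward of Thompson sampling changes by $O(T^2\varepsilon)$, and \citet{azizi2023} show that its simple regret changes by $O(T\varepsilon)$. Both papers give matching lower bounds for Thompson sampling. \citet{ajay2022} train meta-policies for several levels of shift, and \citet{jeong2026} bound an out-of-support gap when the return is Lipschitz in a latent representation. We know of no earlier minimax rate over all adaptation rules under a component-wise shift.

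\paragraph{Robust Bayesian Decisions.}
Capping the risk of a Bayes rule goes back to \citet{hodges1952} and \citet{efron1971}, and our check is of this kind. \citet{owhadi2015} show that posterior values can be very sensitive to small changes of the model. \citet{altschuler2019} study best-arm identification under contamination without a prior, so that there is no Bayes value to preserve.

\paragraph{Sample Amplification and Secret Sharing.}
\citet{axelrod2020} showed that $T$ i.i.d.\ samples on $N$ symbols can be extended by $\Theta(T/\sqrt N)$ samples with small total variation error; see also \citet{axelrod2024}. \citet{feldman2026} use amplification with a $\chi^2$ guarantee. Lemma~\ref{lem_amp} takes from \citet{axelrod2020} the rate and the idea of mixing synthetic samples with real ones. It adds adaptively chosen episodes and a multiplicative guarantee, both of which we need. Our locks use the scheme of \citet{shamir1979} and the known combination of a linear code with a hash function or extractor \citep{cramer2015,lin2019}. The arms with one hidden winner follow \citet{auer2002}, and the tree that embeds arms in an MDP follows \citet{domingues2021}.

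\section{Supporting Lemmas}

The \emph{transcript} of a rule consists of its random seed and all its observations.

\begin{lemma}\label{lem_chain}
If $D_{\mathrm c}(\cM\|\cM')\le\delta$, the divergence of the transcript of any rule in $\cM$ from its transcript in $\cM'$ is at most $T\delta$. For every policy, the returns in $\cM$ and $\cM'$ differ by at most $\sqrt{\delta/2}$, and the gaps by at most $\sqrt{2\delta}$.
\end{lemma}
\begin{proof}
Apply the chain rule. Actions contribute nothing, and each episode contributes one initial state, $H$ rewards and $H$ transitions. For one episode this is the calculation of \citet[Lemma 4]{liu2025}. Pinsker's inequality for one episode gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem_hell}
If $0\le X\le u$ and $\min\{D(P\|Q),D(Q\|P)\}\le\kappa$, then
\[
\E_QX\le\E_PX+2\sqrt{\kappa\,\E_PX^2}+\kappa u.
\]
\end{lemma}
\begin{proof}
The densities satisfy $q=p+2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and $\int(\sqrt q-\sqrt p)^2\le\kappa$. Multiply the identity by $X$, integrate, and apply Cauchy--Schwarz to the middle term.
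\end{proof}

\begin{lemma}[\citealp{xu2017}]\label{lem_xr}
If $F$ takes values in $[0,1]$ and $\cM_{1:n}$ are i.i.d.\ from $\cT$, then
$\E\bigl[\frac1n\sum_iF(\theta,\cM_i)-\E_{\cM\sim\cT}F(\theta,\cM)\bigr]\le\sqrt{I(\theta;\cM_{1:n})/(2n)}$.
\end{lemma}

\begin{lemma}[\citealp{freedman1975}]\label{lem_freedman}
Let $Y_t$ be a martingale with $Y_0=0$, increments at most $b$ in absolute value, and total conditional variance at most $v$. Then $\Pr(\max_t|Y_t|\ge z)\le2\exp\bigl(-z^2/(2v+2bz/3)\bigr)$.
\end{lemma}

\begin{lemma}[Prior-free rules]\label{lem_free}
(a) Some rule with $t$ pulls has expected gap at most $49\sqrt{K/t}$ in every $K$-armed bandit with rewards in $[0,1]$. (b) Some rule with $t$ episodes has expected gap at most $C\sqrt{HSA\log^5(2SAHt)/t}$ in every MDP.
\end{lemma}
\begin{proof}
Run a regret-minimizing algorithm and output its choice in a uniformly random round. For (a), MOSS has expected cumulative regret at most $49\sqrt{Kt}$ \citep{audibert2009}. For (b), \citet[Theorem 1]{zhang2024} give cumulative regret $O\bigl(\sqrt{SAH^3t\log^5(SAHt/\beta)}\bigr)$ with probability $1-\beta$. This holds in every time-inhomogeneous MDP with nonnegative random rewards that sum to at most $H$ per episode. Apply it with $\beta=1/(2t)$ to the rewards $H\gamma^hr_h/\sum_{j<H}\gamma^j$, and divide by $Ht$.
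\end{proof}

\section{Proofs for Section~\ref{sec_ml}}

\subsection{Proof of Proposition~\ref{prop_ml}}
\propml*
\begin{proof}
Under the coupling, each risk changes by at most $\sqrt{\delta/2}$, so it suffices to compare expected excess risks. Put $\varepsilon=\sqrt{\log(2|\cW|/\delta)/(2m)}$. In every task, Hoeffding's inequality shows that all empirical risks are within $\varepsilon$ of their means with probability at least $1-\delta$. If $m\delta\ge1$, let $\theta'$ minimize the empirical risk. Its expected excess risk is at most $2\varepsilon+\delta$, which suffices.

If $m\delta<1$, let $\theta'$ keep the output of $\theta$ unless its empirical risk exceeds the minimum by more than $2\varepsilon$, and output a minimizer in that case. With probability at least $1-\delta$, the excess risk of $\theta'$ is at most that of $\theta$ and at most $u=4\varepsilon$. Let $X$ be the smaller of $u$ and the excess risk in $\tau$ of the output of $\theta'$. Let $P$ and $Q$ be the joint laws of $(\tau,\mu)$, the sample and the output, with the sample drawn from $\tau$ and from $\mu$ respectively. Then $D(P\|Q)\le m\delta$, and Lemma~\ref{lem_hell} gives $\E_QX\le\E_PX+3u\sqrt{m\delta}$. Here $\E_PX$ exceeds the expected excess risk of $\theta$ in $\cT$ by at most $\delta$. The expected excess risk of $\theta'$ in $\cU$ is at most $\E_QX+\sqrt{2\delta}+\delta$.
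\end{proof}

\section{Proofs for Section~\ref{sec_mrl}}

\subsection{Proof of Theorem~\ref{thm_lower}}
\thmlower*

We first study a problem in which each episode is one pull of an arm, and embed it in an MDP at the end. Fix $T$ and an integer $K\ge8$.

\paragraph{Step 1: Locks.}
A \emph{lock} is a group of $K$ arms with a hidden variable $x$, drawn from a known prior, and a key $\key(x)\in\mathbb Z_K$. Given $x$, each pull returns an independent outcome whose law depends on the arm and on $x$. The \emph{record} of the lock lists its pulls and their outcomes. For positive integers $w\le B$, it is a \emph{$(B,w)$-lock} if some records can be declared \emph{sealed} so that:
\begin{enumerate}
\item[(L1)] Some strategy finds the key with probability at least $1-1/T$ using at most $B+w$ pulls.
\item[(L2)] Given a sealed record, each value of the key has posterior probability at most $2/K$.
\item[(L3)] Under every strategy, with probability at least $0.99$ the record stays sealed throughout the first $B-w$ pulls of the lock.
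\end{enumerate}

\begin{lemma}\label{lem_lock}
There is a constant $C_1$ with the following property. If $L\ge2$ is even, $2K\le B\le T$, and
\[
C_1\log T\cdot\max\bigl\{T/\sqrt{KL},\sqrt T\bigr\}\le w\le B,
\]
then there is a $(B,w)$-lock with finitely many values of $x$ and at most $2L+1$ outcomes per arm.
\end{lemma}
\begin{proof}
Let $L'$ be the largest even integer not exceeding $\min\{L,B/K\}$. Give each arm $L'$ \emph{positions}. Their total number $N_0=KL'$ satisfies $\frac12\min\{KL,B\}\le N_0\le B$. Define
\[
\varphi(j)=\sum_{i=0}^{j-1}\min\Bigl\{2,\frac{L'}{L'-i}\Bigr\},\qquad
\Phi_0=K\varphi(L'/2),\qquad q=\frac{\Phi_0}B,\qquad z=\frac{qw}2.
\]
Since $N_0/2\le\Phi_0\le N_0$, we have $q\le1$. The assumption gives $C_1B\log T/\sqrt{2N_0}\le w\le B$, so
\begin{equation}\label{eq_z}
\tfrac16C_1\sqrt{N_0}\log T\le z\le N_0/2.
\end{equation}
Let $k=N_0/2-\lceil\log_2(4T)\rceil$, which is positive by \eqref{eq_z} when $C_1$ is large. Let $x$ be uniform on $\mathbb F_2^k$. Each position $i$ has a known vector $v_i\in\mathbb F_2^k$, chosen below. A pull returns $\perp$ with probability $1-q$. Otherwise it returns a uniform position $i$ of the arm together with the bit $\langle v_i,x\rangle$.

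Let $j_a$ be the number of distinct positions seen on arm $a$, and let $\Phi=\sum_a\varphi(j_a)$. A pull of $a$ shows a new position with probability $q(L'-j_a)/L'$. Hence the increment of $\Phi$ lies in $[0,2]$, has conditional mean at most $q$, and has conditional variance at most $2q$. The mean is exactly $q$ if $j_a<L'/2$. Apply Lemma~\ref{lem_freedman} to the first $2B$ pulls, with $b=2$ and $v=4N_0$. Under any strategy, $\Phi$ stays within $z$ of the sum of its conditional mean increments, except with probability
\[
2e^{-z^2/(9N_0)}\le1/(100T).
\]

For (L1), pull each arm until it has shown $L'/2$ positions. If this is unfinished after $B+w$ pulls, then $\Phi<\Phi_0=q(B+w)-2z$, which has probability at most $1/(100T)$. The set of positions collected does not depend on $x$ or on the vectors. Independent uniform vectors at $N_0/2$ positions fail to span $\mathbb F_2^k$ with probability at most $2^{k-N_0/2}\le1/(4T)$. By averaging, we can fix the $v_i$ so that the collected ones span with probability at least $1-1/(4T)$. In that case they determine $x$.

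Call a record sealed if it shows at most $(N_0-z)/2$ positions. The increments of $\varphi$ are at most $2$, and equal $2$ from $L'/2$ on. Thus $\varphi(j)\ge\varphi(L'/2)+2(j-L'/2)$ for all $j$, and
\[
\sum_aj_a\le(N_0+\Phi-\Phi_0)/2.
\]
Outside the exceptional event, $\Phi\le q(B-w)+z=\Phi_0-z$ during the first $B-w$ pulls. This proves (L3).

Given a sealed record, $x$ is uniform on an affine subspace of dimension at least
\[
k-(N_0-z)/2=z/2-\lceil\log_2(4T)\rceil\ge4\log_2T.
\]
At most $3^{N_0}\le3^T$ subspaces arise in this way. Choose the function $\key:\mathbb F_2^k\to\mathbb Z_K$ uniformly at random. By the Chernoff bound, a given value occupies more than a $2/K$ fraction of a given subspace with probability at most $e^{-T^4/(3K)}\le e^{-T^3/3}$. Since $T3^Te^{-T^3/3}<1$, some function satisfies (L2).
\end{proof}

\paragraph{Step 2: The environments.}
Let $\lambda\ge4$ be a constant fixed in Step 4, and let $C_2\ge3\lambda$ be sufficiently large in terms of $\lambda$. Let $w\ge1$ be an integer and $W=\max\{K,4w\}$. In Steps 2--4 we assume that
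\begin{equation}\label{eq_ass}
T\ge C_2W,\quad\text{and a $(B,w)$-lock exists for every integer }B\in[2W,T].
\end{equation}
Set
\[
B=\lfloor T/\lambda\rfloor,\qquad B_*=T-B-2w,\qquad g_1=\tfrac18\sqrt{K/T},\qquad g_2=\tfrac18\sqrt{K/W}.
\]
Then $B_*\ge B\ge2W\ge8w$ and $g_1\le g_2\le1/8$.

There are $4K$ arms: a $(B_*,w)$-lock named $*$, two $(B,w)$-locks named $0$ and $1$, and $K$ \emph{payoff arms} indexed by $\mathbb Z_K$. A task is drawn by choosing, independently, the three hidden variables, a uniform type $b\in\{0,1\}$ and a uniform $g\in\{g_1,g_2\}$. The payoff arm
\[
i_b=\key_*+\key_b\pmod K
\]
is Bernoulli with mean $1/2+g$, and the other payoff arms are Bernoulli with mean $1/2$. Lock arms have value at most $1/2$. After $T$ pulls the rule outputs an arm, and every arm other than $i_b$ has gap at least $g$.

Each episode also shows an independent \emph{signal}. It equals $b$ with probability $(1-f)\lambda/T$, equals $1-b$ with probability $f\lambda/T$, and is blank otherwise. For $f\in[0,1/2]$, call the resulting environment $\cT_f$. Write $\Reg_f$ for the regret in it, and let $\Reg_f^*=\inf_\theta\Reg_f(\theta)$. The expected optimal value does not depend on $f$. For $f<f'$, couple $\cT_f$ and $\cT_{f'}$ through the same hidden variables, $b$ and $g$. Only the signal changes. Bounding KL by $\chi^2$, its divergence per episode is at most
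\begin{equation}\label{eq_signal}
\frac\lambda T\cdot\frac{(f'-f)^2}{f'(1-f')}\le\frac{2\lambda(f'-f)^2}{Tf'}.
\end{equation}

\paragraph{Step 3: A dichotomy.}
Every rule either pays the small gap under both types or pays the large gap under one of them.

\begin{lemma}\label{lem_dich}
Fix a rule and a sequence of $T$ signals. Let $e_b$ be the expected gap when the rule is shown this sequence and the type is $b$. With $c_0=1/250$,
\[
\min\{e_0,e_1\}\ge c_0g_1\qquad\text{or}\qquad\max\{e_0,e_1\}\ge c_0g_2.
\]
\end{lemma}
\begin{proof}
Let $P_0$ be the joint law of the hidden variables and the transcript when all payoff arms have mean $1/2$. It does not involve $b$. Under $P_0$ the likelihood factorizes over the locks. So, given the transcript, the hidden variables are independent, and each has the posterior given by its own record. Call $b$ \emph{hidden} if lock $*$ or lock $b$ is sealed at the end. In that case, (L2) shows that each value of $i_b$ has conditional probability at most $2/K$.

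By (L3), with probability at least $0.97$ no lock becomes unsealed within its first $B_*-w$ pulls (for lock $*$) or $B-w$ pulls (for the others). On this event some type is hidden, because unsealing all three locks takes more than $B_*+2B-3w=T+B-5w\ge T$ pulls. If exactly one type is hidden, the locks have received more than $B_*+B-2w=T-4w$ pulls, which leaves at most $W$ for the payoff arms. Therefore one of the three events
\[
\{\text{both types are hidden}\},\qquad\{b\text{ is hidden and there are at most }W\text{ payoff pulls}\}\quad(b=0,1)
\]
has $P_0$-probability at least $0.32$. Call it $F$. In the first case take $(g,t)=(g_1,T)$ and either value of $b$. Otherwise take $(g,t)=(g_2,W)$ and the corresponding $b$. In all cases $g^2=K/(64t)$, and on $F$ the type $b$ is hidden and there are at most $t$ payoff pulls.

Let $n_i$ be the number of pulls of payoff arm $i$. Let $E$ be the part of $F$ on which the output is not $i_b$ and $n_{i_b}\le8t/K$. On $F$, at most $K/8$ arms have $n_i>8t/K$. Conditioning on the transcript gives
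\[
P_0(E)\ge P_0(F)\Bigl(1-\frac2K\Bigl(1+\frac K8\Bigr)\Bigr)\ge0.16.
\]
The true law given $(b,g)$ has a density $\Lambda$ with respect to $P_0$, with one factor $1\pm2g$ for each pull of $i_b$. Under $P_0$, the reciprocal of such a factor has conditional mean $(1-4g^2)^{-1}$. So $\Lambda^{-1}(1-4g^2)^{n_{i_b}}$ has mean one, and
\[
\E_0[\Lambda^{-1}\mathbf 1_E]\le(1-4g^2)^{-8t/K}\le e^{64g^2t/K}=e.
\]
By Cauchy--Schwarz, the true probability of $E$ is $\E_0[\Lambda\mathbf 1_E]\ge P_0(E)^2/e\ge2c_0$. This value of $g$ has probability $1/2$, so $e_b\ge c_0g$.
\end{proof}

\paragraph{Step 4: The effect of false signals.}
Part (a) of the next lemma gives Theorem~\ref{thm_lower}. Part (b) is used for Theorem~\ref{thm_sub}.

\begin{lemma}\label{lem_game}
The constants $\lambda$, $C_2$ and $C_3\ge C_2$ can be chosen so that the following hold under \eqref{eq_ass}.
\begin{enumerate}
\item[(a)] There are $f<f'$ for which \eqref{eq_signal} is at most $\delta$ and
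\[
\Reg^*_{f'}-\Reg^*_f\ge c\min\bigl\{\sqrt{K/T},\ \sqrt{K\delta}\,(T/W)^{1/4}\bigr\}.
\]
\item[(b)] If $\min\{T,T^3\delta^2\}\ge C_3W$, there is $f'$ for which \eqref{eq_signal} with $f=0$ is at most $\delta$, and every rule $\theta$ has
\[
\max_{f\in\{0,f'\}}\bigl[\Reg_f(\theta)-\Reg^*_f\bigr]\ge c\sqrt{K/T}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The probability that exactly one signal is not blank is $p=\lambda(1-\lambda/T)^{T-1}\ge\lambda4^{-\lambda}$. Here we used $1-x\ge4^{-x}$ on $[0,1/2]$. For every $f$, the $2T$ such sequences are equally likely. Given any one of them, each type has posterior probability at least $f$. Let $\alpha$ be the fraction of these sequences for which the first alternative of Lemma~\ref{lem_dich} holds for $\theta$. It does not depend on $f$, and
\begin{equation}\label{eq_alpha}
\Reg_f(\theta)\ge c_0p\,\bigl[\alpha g_1+(1-\alpha)fg_2\bigr].
\end{equation}

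When $f=0$, consider the following rule. It spends $B_*+w=T-B-w$ pulls on opening lock $*$. If it has seen a signal by then, it knows $b$. It then spends the last $B+w$ pulls on lock $b$ and outputs the sum of the two keys. Otherwise it spends them on the payoff arms, using Lemma~\ref{lem_free}(a). Since $T/\lambda\le B+w\le2T/\lambda$, the second case has probability
\[
(1-\lambda/T)^{T-B-w}\le\frac p\lambda(1-\lambda/T)^{-2T/\lambda}\le\frac{16p}\lambda.
\]
It follows that
\begin{equation}\label{eq_honest}
\Reg_0^*\le\frac2T+\frac{16p}\lambda\cdot49\sqrt{\frac{\lambda K}T}=\frac2T+\frac{6272\,pg_1}{\sqrt\lambda}\le\frac{c_0pg_1}4.
\end{equation}
For the last inequality, fix $\lambda$ with $6272/\sqrt\lambda\le c_0/8$. Then take $C_2$ so large that $2/T\le c_0pg_1/8$, which is possible because $pg_1\ge\lambda4^{-\lambda}/(8\sqrt T)$. From now on, $p$ is bounded below by an absolute constant.

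(a) Let $\bar f=g_1/(2g_2)=\frac12\sqrt{W/T}$. By \eqref{eq_alpha} and \eqref{eq_honest}, $\Reg^*_{\bar f}-\Reg_0^*\ge c_0pg_1/4$. Put
\[
k=\Bigl\lceil\sqrt{8\lambda\bar f/(T\delta)}\Bigr\rceil,\qquad f_j=\bar fj^2/k^2\quad(0\le j\le k).
\]
For each pair $(f_{j-1},f_j)$, the bound \eqref{eq_signal} is at most $8\lambda\bar f/(Tk^2)\le\delta$. For at least one pair, $\Reg^*$ increases by at least
\[
\frac{c_0pg_1}{4k}\ge cg_1\min\Bigl\{1,\sqrt{T\delta/\bar f}\Bigr\}.
\]
Substituting $g_1$ and $\bar f$ gives the claim.

(b) Lemma~\ref{lem_free}(a) gives $\Reg_f^*\le392g_1$ for every $f$. Let $f'=1600g_1/(c_0pg_2)=O(\sqrt{W/T})$. For large $C_3$ we have $f'\le1/2$ and $2\lambda f'/T\le\delta$. If $\alpha\ge1/2$, then \eqref{eq_alpha} and \eqref{eq_honest} give $\Reg_0(\theta)-\Reg^*_0\ge c_0pg_1/4$. If $\alpha<1/2$, then $\Reg_{f'}(\theta)\ge800g_1\ge\Reg^*_{f'}+400g_1$.
\end{proof}

\paragraph{Step 5: Embedding in an MDP.}
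\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $s$ be the largest power of two not exceeding $S/4$. Put $L=s/2$ and $K_0=sA/4$, so that
\[
L\le K_0,\qquad K_0=\Theta(SA),\qquad K_0L=\Theta(S^2A).
\]
The MDP has three initial states, one for each value of the signal. All actions lead from them to the root of a complete binary tree with $s$ leaves. Inside the tree, the first action moves left and all others move right. Each of the $4K_0$ pairs of a leaf and an action is an arm, which leads to an absorbing state. The absorbing states are a good state, a bad state and $2L$ message states. The reward is $1$ in the good state and $0$ elsewhere. This uses $3s+4\le S$ states, and any others are unreachable.

For $K\le K_0$, a payoff arm leads to the good state with probability equal to its mean, and otherwise to the bad state. A lock arm from Lemma~\ref{lem_lock} leads to the bad state on outcome $\perp$, and otherwise to the message state that encodes its outcome. Unused arms lead to the bad state. Thus an episode is one pull together with one signal.

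A Markov policy induces a distribution over arms that does not depend on the initial state. Absorption occurs at step $h_0=2+\log_2s\le\log_2S$. So the return of a policy is its probability of reaching the good state multiplied by
\[
\frac{\sum_{h=h_0}^{H-1}\gamma^h}{\sum_{h=0}^{H-1}\gamma^h}\ge\gamma^{h_0}\,\frac{H-h_0}H\ge\frac14,
\]
where we used \eqref{eq_size}. Changing $f$ changes only $\rho$, so $D_{\mathrm c}$ is bounded by \eqref{eq_signal}. Lemma~\ref{lem_game} therefore holds for these MDPs with $c/4$ in place of $c$.

We also use a simpler pair of environments, with one task each. The task starts in the good state with probability $1/2$ in $\cT$ and $1/2-\sqrt\delta/4$ in $\cU$, and otherwise in the bad state. This is a $\delta$-shift with $J^*_\cT-J^*_\cU=\sqrt\delta/4$. It remains to find a pair with difference at least $c\psi/\log^2(2T)$.

Choose
\[
K=\min\{K_0,\lfloor T/C_2\rfloor\},\qquad w=\bigl\lceil C_1\log T\cdot\max\{T/\sqrt{KL},\sqrt T\}\bigr\rceil.
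\]
There are constants $C_4$ and $T_0$ such that $K\ge8$ and $T\ge C_2W$ whenever $T\ge T_0$ and $K_0L\ge C_4\log^2T$. Lemma~\ref{lem_lock} then gives \eqref{eq_ass}. If $T<T_0$, then $\psi\le\sqrt{T\delta}=O(\sqrt\delta)$. If $K_0L<C_4\log^2T$, then $\psi\le(S^2A)^{5/8}\sqrt\delta=O(\sqrt\delta\log^2(2T))$. The simpler pair settles both cases, so we may apply Lemma~\ref{lem_game}(a).

If $K<K_0$, then $K=\Theta(T)$, and the difference is at least $c\min\{1,\sqrt{T\delta}\}\ge c\psi$. If $K=K_0$, then $L\le K$, so $\sqrt T$ is at most the geometric mean of $K$ and $T/\sqrt{KL}$. Hence
\begin{equation}\label{eq_W}
W\le C\log T\cdot\max\{K,T/\sqrt{KL}\},
\end{equation}
and the difference is at least
\[
\frac c{\log^{1/4}T}\min\Bigl\{\sqrt{K/T},\ \sqrt{K\delta}\,(T/K)^{1/4},\ \sqrt{K\delta}\,(KL)^{1/8}\Bigr\}\ge\frac{c\,\psi(T,\delta)}{\log^{1/4}T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm_upper}}
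\thmupper*

In this subsection, let
\[
N=S^2A,\qquad\ell=\log(22NHT^3),\qquad\Gamma=24H\sqrt N\,\ell^{3/2},\qquad d=C_5HSA\,\ell^6,
\]
where $C_5\ge24$ is a large constant. Note that $d\ge\Gamma$.

\begin{lemma}[Simulated episodes]\label{lem_amp}
Suppose that $T\ge4\Gamma^2$, and let $W$ be an integer with $\ell\le W\le T/(8\Gamma)$. For every rule $\theta$ there is a rule $\tilde\theta$ that uses at most $T-W$ episodes and has the following property. For every tabular $\cM$ and every $[0,1]$-valued function $X$ of the output policy,
\[
\E_{\tilde\theta}X\le\Bigl(1+\frac{16W\Gamma}T\Bigr)\E_\theta X+\frac1{T^2}.
\]
\end{lemma}
\begin{proof}
We may assume that $\theta$ uses exactly $T$ episodes and, after conditioning on its seed, that it is deterministic. An episode consists of $2H+1$ draws from \emph{tables}. A table $a$ is the initial distribution, a reward distribution or a row of the transition kernel, and $p_a$ denotes its law. At most $3N$ pairs $(a,x)$ have $p_a(x)>0$.

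\emph{Construction.} We feed $\theta$ a mixture of real and simulated episodes. Let $n_a$ count the draws from table $a$ in all episodes fed so far, and let $n_a(x)$ count those equal to $x$. Define
\[
\underline p_a(x)=\frac{\bigl(\sqrt{n_a(x)}-\sqrt\ell\bigr)_+^2}{n_a},
\]
with $\underline p_a=0$ if $n_a=0$. This vector has total mass at most one. Let $\eta=8W/T\le1/\Gamma$. At each episode, with probability $\eta$, try to simulate the next episode of $\theta$ using the vectors $\underline p_a$, each draw failing with the missing probability. If no draw fails, feed the simulated episode to $\theta$. If a draw fails or no attempt was made, discard any partial simulation and run a real episode. The rule $\tilde\theta$ returns the output of $\theta$, except that it stops with an arbitrary policy if more than $T-W$ real episodes would be needed.

Let $\tilde P$ be the law of this process when it is never stopped. Let $P$ be the law of $T$ real episodes of $\theta$.

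\emph{A pathwise bound.} Call the counts \emph{accurate} if $|\sqrt{n_a(x)}-\sqrt{n_ap_a(x)}|\le\sqrt\ell$ for all $(a,x)$. The divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(p)$ is at least $(\sqrt q-\sqrt p)^2$. So, by the Chernoff bound, the inequality fails for a fixed pair and a fixed number of i.i.d.\ draws with probability at most $2e^{-\ell}$. Under $P$, the counts are therefore always accurate except with probability $6NHTe^{-\ell}$.

Accurate counts satisfy $\underline p_a\le p_a$. Writing $j=n_a(x)$, they also satisfy
\[
\sqrt{\frac{\underline p_a(x)}{p_a(x)}}\ge\frac{\sqrt j-\sqrt\ell}{\sqrt j+\sqrt\ell},\qquad\text{and hence}\qquad
\Bigl(1-\frac{\underline p_a(x)}{p_a(x)}\Bigr)^2\le\frac{16\ell}{(\sqrt j+\sqrt\ell)^2}\le\frac{16\ell}{j+1}.
\]
Suppose that episode $t$ starts with accurate counts and has draws $(a_i,x_i)$. Define
\[
y_t=1-\prod_i\frac{\underline p_{a_i}(x_i)}{p_{a_i}(x_i)}\in[0,1],\qquad\mu_t=\E_P[y_t\mid\text{past}],\qquad Z_t=\sum_{t'\le t}(\mu_{t'}-y_{t'}).
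\]
Let $\sigma$ be the first episode after which the counts are inaccurate or $Z_t>\Gamma$, with $\sigma=\infty$ if there is none.

For $t\le\sigma$, we have $y_t\le\sum_i(1-\underline p_{a_i}(x_i)/p_{a_i}(x_i))$. By Cauchy--Schwarz, $y_t^2\le3H\sum_i16\ell/(j_i+1)$, where $j_i$ is the count of $(a_i,x_i)$ at the start of the episode. A pair occurs at most $H$ times per episode, so at its $k$-th occurrence overall we have $k\le H(j_i+1)$. Summing over pairs and occurrences gives
\begin{equation}\label{eq_quad}
\sum_{t\le\min\{\sigma,T\}}y_t^2\le48H^2\ell\cdot3N\,(1+\log(HT))\le144H^2N\ell^2=\frac{\Gamma^2}{4\ell}.
\end{equation}

\emph{The likelihood ratio.} Let $t\le\sigma$. Suppose that an episode has conditional probability $P_t(\omega)$ under $P$. An attempted simulation produces it with probability $(1-y_t(\omega))P_t(\omega)$, and succeeds with total probability $1-\mu_t$. Under $\tilde P$, the episode therefore has conditional probability
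\[
\bigl[\eta(1-y_t)+1-\eta(1-\mu_t)\bigr]P_t(\omega)=\bigl[1+\eta(\mu_t-y_t)\bigr]P_t(\omega).
\]
So the likelihood ratio of $\tilde P$ to $P$ through episode $t\le\sigma$ is at most $e^{\eta Z_t}$. On $\{\sigma=\infty\}$ it ends at most at $e^{\eta\Gamma}\le1+2\eta\Gamma$. At a finite time $\sigma$ it is at most $e^{\eta(\Gamma+1)}\le3$.

Let $\zeta=2\ell/\Gamma\le1/2$. Since $e^{-x-x^2}\le1-x$ on $[0,1/2]$, the process $\exp(\zeta Z_t-\zeta^2\sum_{t'\le t}y_{t'}^2)$ stopped at $\sigma$ is a $P$-supermartingale. By \eqref{eq_quad}, it exceeds $e^\ell$ when $Z_t>\Gamma$. Thus $P(\sigma\le T)\le(6NHT+1)e^{-\ell}$, and
\[
\tilde P(\sigma\le T)\le3(6NHT+1)e^{-\ell}.
\]

\emph{The number of episodes saved.} On $\{\sigma=\infty\}$, \eqref{eq_quad} and $T\ge4\Gamma^2$ give
\[
\sum_t\mu_t\le\Gamma+\sum_ty_t\le\Gamma+\Gamma\sqrt T/2\le T/2.
\]
Let $F$ be the number of simulated episodes fed to $\theta$, and let $q_t$ be the conditional probability that episode $t$ is one of them. Since $1-e^{-1}\ge1/2$, the variable $\exp(\frac12\sum_tq_t-F)$ has $\tilde P$-mean at most one. On $\{\sigma=\infty\}$ we have $\sum_tq_t=\eta\sum_t(1-\mu_t)\ge4W$. Hence
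\[
\tilde P(F<W,\ \sigma=\infty)\le e^{-W}\le e^{-\ell}.
\]
The rule $\tilde\theta$ stops early only if $F<W$. Collecting the bounds,
\[
\E_{\tilde\theta}X\le(1+2\eta\Gamma)\E_\theta X+(18NHT+4)e^{-\ell}\le\Bigl(1+\frac{16W\Gamma}T\Bigr)\E_\theta X+\frac1{T^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Checking a policy]\label{lem_check}
Let $d\le W\le T$. There is a procedure that takes a policy $\pi_0$, uses at most $W$ episodes, and returns a policy $\pi$ such that, in every MDP, with probability at least $1-T^{-2}$,
\[
\gap(\pi,\cM)\le\min\bigl\{\gap(\pi_0,\cM),\sqrt{d/W}\bigr\}.
\]
\end{lemma}
\begin{proof}
Split half of the episodes equally among $\lceil\log_2(2T^2)\rceil=O(\ell)$ independent runs of Lemma~\ref{lem_free}(b). By Markov's inequality, some run has gap at most $\varepsilon_1=C\sqrt{HSA\ell^6/W}$, except with probability $T^{-2}/2$. Use the other half to estimate the returns of these policies and of $\pi_0$. By Hoeffding's inequality, all estimates are within $\varepsilon_2=C\ell/\sqrt W$, except with probability $T^{-2}/2$.

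Keep $\pi_0$ unless the best estimate exceeds its estimate by more than $2\varepsilon_2$, and return the policy with the best estimate in that case. Outside the two exceptional events, a switch only improves the return, and the final gap is at most $\varepsilon_1+4\varepsilon_2$. This is at most $\sqrt{d/W}$ for large $C_5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
The list consists of $\theta$, the prior-free rule of Lemma~\ref{lem_free}(b), and one rule $\theta_W$ for each $W\le T$ allowed by both lemmas above. The rule $\theta_W$ runs $\tilde\theta$ and then checks its output with the remaining $W$ episodes.

By Lemma~\ref{lem_chain}, the expected optimal returns in $\cT$ and $\cU$ differ by at most $\sqrt{\delta/2}$. It therefore suffices to bound the \emph{excess}
\[
\sup_\cU\Reg_\cU(\theta')-\Reg_\cT(\theta)-\sqrt{2\delta}
\]
by $CH^{3/4}\ell^4\psi$. Put $\kappa=T\delta$ and $\bar R=\min\{1,\sqrt{d/T}\}$. The prior-free rule has regret at most $\bar R$ in every environment, so its excess is at most $\bar R$. Let $\xi$ be the random gap of the output of $\theta$ on a task from $\cT$. We may assume $\E\xi\le\bar R$, since otherwise the prior-free rule has negative excess.

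\emph{Transfer to the test environment.} Suppose that, in every MDP, the output $\pi$ of a rule $\theta'$ has gap at most $u$ except with probability $\beta$. Let $X=\min\{\gap(\pi,\cM),u\}$ for $\cM\sim\cT$. Apply Lemma~\ref{lem_hell} to the joint laws of the coupled pair $(\cM,\cM')$ and the transcript, generated in $\cM$ and in $\cM'$ respectively. With Lemma~\ref{lem_chain}, this gives
\begin{equation}\label{eq_transfer}
\Reg_\cU(\theta')\le\E X+2\sqrt{\kappa\E X^2}+\kappa u+\beta+\sqrt{2\delta},
\end{equation}
where both expectations refer to a run in the training task.

\emph{The first two terms of $\psi$.} For $\theta'=\theta$, take $u=1$ and $\beta=0$. The excess is at most $2\sqrt{\kappa\bar R}+\kappa$. Using $\theta$ when $\kappa\le\bar R$ and the prior-free rule otherwise, we obtain excess at most
\begin{equation}\label{eq_two}
3\min\bigl\{\bar R,\sqrt{\kappa\bar R}\bigr\}.
\end{equation}
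This step holds for arbitrary reward distributions.

\emph{The third term.} Put $u_0=\sqrt{16\Gamma d/T}$ and $a=\sqrt{\kappa u_0/\bar R}$. We claim that some rule in the list has excess at most $19\bar Ra$. If $u_0\ge1$ or $a\ge1$, this follows from \eqref{eq_two}. Assume that both are less than one. Then $T>16\Gamma d\ge4\Gamma^2$. Define
\[
G(u)=\E(\xi-u)_+\le\bar R,\qquad V(u)=\E\min\{\xi,u\}^2\le2\int_0^uG(x)\,dx.
\]
The last inequality holds because $\min\{\xi,u\}^2\le2\int_0^u(\xi-x)_+\,dx$ pointwise.

For $u\in[u_0,1]$, let $W=\lceil d/u^2\rceil$. Then $d\le W\le2d/u^2\le T/(8\Gamma)$, so $\theta_W$ is in the list, and $16W\Gamma/T\le2(u_0/u)^2$. For this rule, Lemmas~\ref{lem_amp} and~\ref{lem_check}, applied in each task, give
\[
\E X\le\bigl(1+2(u_0/u)^2\bigr)\bigl(\E\xi-G(u)\bigr)+2T^{-2},\qquad\E X^2\le3V(u)+2T^{-2}.
\]
Also $T^{-2}\le\bar Ru_0^2$. By \eqref{eq_transfer} with $\beta=T^{-2}$, the excess of $\theta_W$ is at most
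\begin{equation}\label{eq_excess}
\bigl[5\bar R(u_0/u)^2-G(u)\bigr]+2\sqrt{\kappa\bigl(3V(u)+2\bar Ru_0\bigr)}+\kappa u.
\end{equation}

Let $u_1=\min\{1,u_0/\sqrt a\}$. Choose $u$ as the smallest point of $[u_0,u_1]$ at which the bracket is nonpositive, or as $u_1$ if there is no such point. Then $G(x)\le5\bar R(u_0/x)^2$ for $u_0\le x<u$, so
\[
V(u)\le2\bar Ru_0+10\bar Ru_0^2\int_{u_0}^\infty x^{-2}\,dx=12\bar Ru_0,\qquad\kappa u\le\frac{\kappa u_0}{\sqrt a}=\bar Ra^{3/2}\le\bar Ra.
\]
The last two terms of \eqref{eq_excess} thus sum to at most $(2\sqrt{38}+1)\bar Ra\le14\bar Ra$. If the bracket is nonpositive, the claim follows. If $u=u_0/\sqrt a$, the bracket is at most $5\bar Ra$, and the claim follows again. In the remaining case $u=1$, and we use $\theta$ itself. By \eqref{eq_transfer}, its excess is at most $2\sqrt{\kappa V(1)}+\kappa\le8\bar Ra$. This proves the claim.

Finally, $\bar R\le C\sqrt H\ell^3R$ and
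\[
\bar Ra=\sqrt{\kappa\bar Ru_0}\le2\sqrt{d\delta}\,\Gamma^{1/4}\le CH^{3/4}\ell^4S^{3/4}A^{5/8}\sqrt\delta.
\]
Taking the better of this bound and \eqref{eq_two} gives the theorem. None of our choices depended on $\cU$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor_rate} and~\ref{cor_info}}
\corrate*
\begin{proof}
The lower bound on $\Gen$ follows from $J_\cU(\theta)\le J^*_\cU$. For the upper bound, apply Theorem~\ref{thm_upper} to rules whose value approaches $J^*_\cT$.

We have $\min\{R,\sqrt{T\delta R}\}\le(R\cdot T\delta R)^{1/3}\le(SA\delta)^{1/3}$. Hence $\psi\le\Psi$, and also $\sqrt\delta\le\Psi$. For $T\le SA/\delta$, the logarithm in $\mathcal E$ is $O(\log(SAH/\delta))$. For larger $T$,
\[
\log^4(2SAHT)\sqrt{SA/T}=O\bigl(\sqrt\delta\log^4(SAH/\delta)\bigr).
\]
This bounds $\sup_T\mathcal E(T,\delta)$ as claimed. Conversely, $T=\lceil\max\{SA,(SA)^{1/3}\delta^{-2/3}\}\rceil$ gives $\psi\ge c\Psi$.
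\end{proof}

\corinfo*
\begin{proof}
Let $\Pi(\cdot|\cM)$ be the conditional law of $\cM'$ in the coupling, and put $F(\theta',\cM)=\E_{\cM'\sim\Pi(\cdot|\cM)}J(\theta',\cM')$. Almost surely, $\frac1n\sum_i\Pi(\cdot|\cM_i)$ is a $\delta$-shift of the empirical environment. So Theorem~\ref{thm_upper} gives
\[
J_{\cM_{1:n}}(\theta)\le\frac1n\sum_iF(\theta',\cM_i)+\mathcal E(T,\delta).
\]
Also $\E_{\cM\sim\cT}F(\theta',\cM)=J_\cU(\theta')$. The rule $\theta'$ is determined by $\theta$ and an index with at most $T+2$ values, so $I(\theta';\cM_{1:n})\le I(\theta;\cM_{1:n})+\log(T+2)$. Now apply Lemma~\ref{lem_xr}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_bandit}}
\thmbandit*
\begin{proof}
The upper bound follows from the argument for \eqref{eq_two}, with the rule of Lemma~\ref{lem_free}(a) and $\bar R=\min\{1,49\sqrt{A/T}\}$.

For the lower bound, we use Shamir's scheme as a lock. Let $p>T^3$ be prime, and let $x$ be a uniform polynomial of degree less than $B$ over $\mathbb F_p$. Each pull returns $(v,x(v))$ for a uniform nonzero $v$. The key is $x(0)\bmod K$, where $x(0)$ is read as an integer in $[0,p)$. The first $B$ pulls have distinct points with probability at least $1-B^2/(p-1)\ge1-1/T$, and then they determine $x$. Call a record sealed if it has at most $B-1$ pulls. Given such a record, $x(0)$ is uniform, so each key has probability at most $1/K+1/p\le2/K$. This is a $(B,1)$-lock whenever $K,B\le T$.

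Take $K=\min\{\lfloor A/4\rfloor,\lfloor T/C_2\rfloor\}$ and $w=1$. If $K\ge8$, then $W=K$ and \eqref{eq_ass} holds. Payoff arms have Bernoulli rewards, and unused arms have reward zero. The reward of a lock arm encodes its outcome and the current signal injectively as a number in $[0,1/2]$. Then $D_{\mathrm c}$ is bounded by \eqref{eq_signal}.

Signals are now visible only on lock pulls. This preserves \eqref{eq_alpha}, because a rule that sees all signals may ignore some. It also preserves \eqref{eq_honest}, because that rule reads signals only while it pulls lock $*$. So Lemma~\ref{lem_game} applies, and part (a) gives
\[
\Gen(T,\delta)\ge c\min\bigl\{\sqrt{K/T},\sqrt{K\delta}\,(T/K)^{1/4}\bigr\}\ge c\min\{R,\sqrt{T\delta R}\}.
\]

Changing all arms from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2-\sqrt\delta/4)$ shows that $\Gen(T,\delta)\ge\sqrt\delta/4$. This also covers the case $K<8$, where $T=O(1)$. The supremum over $T$ is computed as in Corollary~\ref{cor_rate}.
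\end{proof}

\subsection{Proof of Theorem~\ref{thm_sub}}
\thmsub*
\begin{proof}
The proof of Theorem~\ref{thm_upper} uses the shift only through Lemma~\ref{lem_hell} and Pinsker's inequality, and both allow either direction of the divergence. Exchanging the environments gives $J^*_\cU-J^*_\cT\le\mathcal E(T,\delta)$. Hence $\Sub(T,\delta)\le2\mathcal E(T,\delta)$, whose supremum was bounded in Corollary~\ref{cor_rate}. The same argument gives the upper bound for bandits.

For the bandit lower bound, take $K=\lfloor A/4\rfloor$, $W=K$ and $T=\lceil C_3\max\{K,K^{1/3}\delta^{-2/3}\}\rceil$. Lemma~\ref{lem_game}(b) gives $\Sub(T,\delta)\ge c\sqrt{K/T}\ge c\min\{1,(A\delta)^{1/3}\}$.

For tabular MDPs, use the embedding and the choice of $w$ from the proof of Theorem~\ref{thm_lower}, with $K=K_0$ and
\[
T=\Bigl\lceil C_6\log(SA/\delta)\cdot\max\bigl\{K,\ K^{1/3}\delta^{-2/3},\ (KL)^{-1/4}\delta^{-1}\bigr\}\Bigr\rceil.
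\]
Here $\log T=O(\log C_6+\log(SA/\delta))$. Take $C_6$ large and then $C_7$ large. If $KL\ge C_7\log^2(SA/\delta)$, then $K\ge8$, and \eqref{eq_W} gives $\min\{T,T^3\delta^2\}\ge C_3W$. Lemmas~\ref{lem_lock} and~\ref{lem_game}(b) yield
\[
\Sub(T,\delta)\ge c\sqrt{K/T}\ge\frac{c\,\Psi(\delta)}{\sqrt{\log(SA/\delta)}}.
\]

Otherwise $\Psi(\delta)=O(\sqrt\delta\log^2(SA/\delta))$, and we take $T=1$. Let the only training task have one initial state. Two of its actions lead to the good state with probability $1/2$, and all remaining probability goes to the bad state. The two test tasks change these probabilities to $(\frac12+\varepsilon,\frac12-\varepsilon)$ and $(\frac12-\varepsilon,\frac12+\varepsilon)$, where $\varepsilon=\frac14\sqrt{\delta/H}$. Both are $\delta$-shifts. Their transcripts are within total variation $2\varepsilon\le1/2$, so in one of them the output policy takes the best action with probability at most $3/4$. Its suboptimality is at least $c\varepsilon$, which proves the bound in this case as well.
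\end{proof}

\end{document}
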